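\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\enc}{\succeq}

\begin{document}
\title{Encompassing Patterns for Nonparametric Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which encompassing statements can hold together among the
nonparametric regressions of a response on the subsets of $k$ regressors. Three
rules characterize the possible patterns. Exactly one more is needed when the
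regressors have a positive density, even if it is analytic and arbitrarily close
to uniform. We also find all the fits that can accompany a pattern, and describe
the possible sizes of encompassing failures by a semidefinite program. The
consistency of a list of encompassing findings can be checked in polynomial time,
whereas the same problem is NP-hard for linear regressions. We illustrate with a
sharp bound on the failure of transitivity.
\end{abstract}

\section{Introduction}

A model encompasses a rival when it accounts for what the rival finds. The idea
goes back to \citet{HR82} and \citet{MR86}, was formalized through binding
functions by \citet{GM95}, and is surveyed by \citet{BM08}. \citet{LL} define it
for two nonparametric regressions and propose bootstrap tests. They show that an
encompassing model never fits worse than its rival, and that encompassing is weaker
than insignificance of the rival's regressors. Applied work often compares more
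than two models, and such tests then produce a list of pairwise findings. Which
lists can be true, and what else follows from a given list?

We answer this question for the $2^k$ regressions that can be formed from $k$
regressors. We characterize (i) the possible patterns of encompassing, (ii) the
fits that can accompany each pattern, and (iii) the possible sizes of the
departures from encompassing. The first contribution, Proposition
\ref{prop:main}, is a complete system of rules. Every model encompasses itself.
Whatever encompasses a model encompasses its submodels. The models in a loop of
encompassing statements all encompass the same rivals. Any relation that obeys
these three rules is the encompassing relation of some data generating process
(DGP), with any prescribed fits that respect it. If the regressors have a positive
density on a cube, a single rule is added. Nothing more follows from requiring
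scalar regressors, analytic densities and analytic regressions. Hence the
smoothness on which nonparametric tests rely carries no hidden restriction on the
pattern.

The second contribution is quantitative. We show that the fits and the encompassing
errors range over the projection of an explicit semidefinite cone. For each pattern
that obeys the four rules, every point in the relative interior of the
corresponding part of this cone is attained exactly by an analytic DGP. The third
contribution concerns computation. Although no system of rules with a bounded
number of premises is complete, a list of findings can be checked in polynomial
time. For linear regressions with a nonsingular covariance matrix, the classical
setting of encompassing, the problem is at least as hard as solving real polynomial
equations.

That encompassing need not be transitive is known for parametric models, see
\citet{GM95} and \citet{Dh97}. A distributional version of the relation appears in
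information economics as martingale dominance, which \citet{BFK} compare with other
rankings of two signals. We know of no earlier description of the patterns that
either relation can form. Our question parallels the implication problem for
conditional independence. That problem has no finite axiomatization \citep{St92},
is undecidable for discrete variables \citep{Li23}, and is equivalent to the
existential theory of the reals for Gaussian ones \citep{Bo21}. Our first three
rules have counterparts in the system CL of \citet{KLM} for nonmonotonic reasoning,
which introduced a loop rule. Their system also allows conclusions to be conjoined,
which is false here. On fits alone, the closest results are those of \citet{CVC},
who realize every monotone ordering of the Bayes errors of subsets of features, and
of \citet{FHKP}, who realize every monotone information profile by secret sharing.
We borrow the additive sharing scheme of \citet{ISN}. We also use regressions as
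coordinates, so that their defining property is linear in the law, as in the study
of coherent forecasts \citep{DDM}. The main difficulty relative to these works is
to keep a prescribed set of conditional moment restrictions exact while making the
law positive and smooth.

Section \ref{sec:rules} sets out the rules and Section \ref{sec:patterns} states
their completeness. Section \ref{sec:tables} deals with the size of encompassing
errors, and Section \ref{sec:check} with the checking of findings. Section
\ref{sec:chain} studies chains of models and Section \ref{sec:concl} concludes.
The longer proofs are gathered in Section \ref{sec:proofs}.

\section{Encompassing among Several Regressions}
\label{sec:rules}

A DGP is the law of $(Y,Z_1,\ldots,Z_k)$, with $\E Y^2<\infty$. Only the
$\sigma$-fields generated by the regressors matter, so a regressor with values in
a Euclidean space or a torus can be recoded as a real one by an injective Borel
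map. Let $N=\{1,\ldots,k\}$. We identify $A\subseteq N$ with the model $L^2(Z_A)$,
where $Z_A=(Z_a)_{a\in A}$. Its regression, error and fit are
\[
m_A=\E(Y|Z_A),\qquad \varepsilon_A=Y-m_A,\qquad v(A)=\Var m_A ,
\]
with $m_\emptyset=\E Y$. Following \citet{LL}, $A$ \emph{encompasses} $B$, written
$A\enc B$, if
\[
\E(m_A|Z_B)=m_B \ \text{ a.s.}\quad\Leftrightarrow\quad
\E(\varepsilon_A|Z_B)=0 \ \text{ a.s.}
\]
We call the relation $\enc$ on the subsets of $N$ the \emph{pattern} of the DGP. It
records significance as well, since $A\enc A\cup B$ says that $Z_B$ is
insignificant given $Z_A$.

\subsection{Four Rules}

A \emph{loop} is a sequence $A_1\enc A_2\enc\cdots\enc A_l\enc A_1$. Consider the
following conditions on a relation between subsets of $N$.
\begin{enumerate}[label=(E\arabic*)]
\item $A\enc A$.
\item If $A\enc B$ and $C\subseteq B$, then $A\enc C$.
\item If $A$ and $B$ belong to a common loop and $A\enc C$, then $B\enc C$.
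\item If $A\enc B$ and $B\enc A$, then $A\cap B\enc A$.
\end{enumerate}

\begin{defn}
A real function $v$ on the subsets of $N$ is \emph{compatible} with $\enc$ if
$v(\emptyset)=0$ and, whenever $A\enc B$, we have $v(A)\geq v(B)$, with equality if
and only if $B\enc A$.
\end{defn}

\begin{prop}\label{prop:sound}
The pattern of any DGP satisfies (E1)--(E3), and its fits are compatible with it.
If the law of $Z$ is equivalent to a product measure, (E4) holds as well.
\end{prop}

\begin{proof}
(E1) and (E2) follow from iterated expectations. If $A\enc B$, then
$\varepsilon_A$ is orthogonal to $m_A-m_B$. As in \citet[Proposition 2.1]{LL}, this
gives
\begin{equation}\label{eq:pyth}
v(A)-v(B)=\E\varepsilon_B^2-\E\varepsilon_A^2=\E(m_A-m_B)^2 .
\end{equation}
Whether $A\enc C$ depends on $A$ only through $m_A$, so \eqref{eq:pyth} yields
compatibility. Summing \eqref{eq:pyth} around a loop shows that all its regressions
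coincide, which yields (E3). For (E4), $m_A=m_B$ almost everywhere for a product
measure. By Fubini's theorem we can fix the coordinates outside $A$ and keep this
equality for almost all $z_A$. Thus $m_A$ is a function of $Z_{A\cap B}$ and equals
$m_{A\cap B}$.
\end{proof}

\subsection{Rules That Fail}

Several other rules look as plausible as these and are false.

\paragraph{Example.}
Let $U_1,U_2$ be independent standard normal, $Y=U_1+U_2$, $Z_1=U_1$ and
$Z_2=U_1-U_2$. Then $\{1\}\enc\emptyset\enc\{2\}$, but
$\E(\varepsilon_{\{1\}}|Z_2)=-Z_2/2$. So encompassing is not transitive, and adding
a regressor to the encompassing model can destroy it. Moreover $\emptyset$ and
$\{2\}$ have the same regression, and $\{1\}$ encompasses only one of them. Next,
let $Y=Z_1Z_2$ with $Z_1,Z_2$ independent standard normal. The empty model
encompasses $\{1\}$ and $\{2\}$ but not $\{1,2\}$, which cannot happen for linear
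regressions. Finally, $Y=Z_1=Z_2=U_1$ violates (E4).

\section{Completeness of the Rules}
\label{sec:patterns}

A counterexample to a proposed rule is of little use to a practitioner if it rests
on a singular distribution. We therefore single out a narrow class of DGPs.
Trigonometric polynomials are real and have period one in each variable.

\begin{defn}
A DGP is \emph{regular} if $Z$ has a density $f$ on $[0,1]^k$ that is a strictly
positive trigonometric polynomial, and $m_N$ is a trigonometric polynomial.
\end{defn}

In a regular DGP all the regressions $m_A$, and all conditional densities of some
regressors given others, are analytic. Pattern and fits depend on $Y$ only through
$m_N$, so the error $\varepsilon_N$ can be chosen at will, for instance normal and
independent of $Z$. The following is our main result.

\begin{prop}\label{prop:main}
Let $\enc$ be a relation and $v$ a real function on the subsets of $N$.
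\begin{enumerate}[label=(\alph*)]
\item Some DGP has pattern $\enc$ and fits $v$ if and only if $\enc$ satisfies
(E1)--(E3) and $v$ is compatible with it.
\item Some regular DGP has pattern $\enc$ and fits $v$ if and only if $\enc$
satisfies (E1)--(E4) and $v$ is compatible with it.
\item If $\enc$ satisfies (E1)--(E4), then for every $\delta>0$ it is the pattern
of a regular DGP with $\sup|f-1|<\delta$.
\end{enumerate}
\end{prop}

By (a) and (b), the comparison of fits obtained by \citet{LL} for two models is the
only restriction that a pattern places on fits, however many models are involved.
Part (c) contrasts with the case of independent regressors. There the operators
$P_A=\E(\cdot|Z_A)$ commute. If $A\enc B\enc C$, then $P_CY=P_CP_BP_AY$ is fixed by
$P_A$, so $P_CP_AY=P_CY$ and encompassing is transitive. An arbitrarily weak
dependence is enough to produce every pattern that the four rules allow.

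\begin{cor}\label{cor:dag}
Let $A_1,\ldots,A_l$, $l\geq2$, be pairwise nonnested. Take any acyclic directed
graph on them and any positive numbers $v_1,\ldots,v_l$ that decrease strictly
along its arcs. There is a regular DGP with $v(A_i)=v_i$ in which, for $i\ne j$,
$A_i\enc A_j$ exactly when there is an arc from $A_i$ to $A_j$.
\end{cor}

\begin{proof}
Define
\begin{equation}\label{eq:dag}
A\enc B\iff B\subseteq A,\ \text{ or }\ A=A_i \text{ and } B\subseteq A_j
\text{ for some arc } A_i\to A_j .
\end{equation}
Then (E1) and (E2) hold. Put $v(A_i)=v_i$, $v(B)=\tau|B|$ if $B$ contains no
$A_i$, and $v(B)=|B|/\tau$ if $B$ strictly contains one. For small $\tau>0$,
$v(A)>v(B)$ whenever $A\enc B$ and $A\neq B$. So every loop is constant, (E3) and
(E4) hold, and $v$ is compatible. Apply Proposition \ref{prop:main}(b).
\end{proof}

\section{Encompassing Errors}
\label{sec:tables}

To measure how far $A$ is from encompassing $B$, let
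\[
D(A,B)=\E\big[\{m_B-\E(m_A|Z_B)\}^2\big]=\E\big[\{\E(\varepsilon_A|Z_B)\}^2\big].
\]
This is the part of the error variance of $A$ that the regressors of $B$ explain.
We call the array $D$ the \emph{table} of the DGP. Its zeros give the pattern, and
it contains the fits, since $D(\emptyset,B)=v(B)$.

\subsection{Arbitrary DGPs}

\begin{prop}\label{prop:sdp}
Let $\mathcal F$ be a family of subsets of $N$ with $\emptyset\in\mathcal F$.
Numbers $\sigma^2$ and $D(A,B)$, $A,B\in\mathcal F$, are the variance of $Y$ and
the corresponding entries of the table of some DGP if and only if there are vectors
$y$ and $d_{AB}$, $A,B\in\mathcal F$, in a Euclidean space with $\|y\|^2=\sigma^2$,
$\|d_{AB}\|^2=D(A,B)$, $d_{A\emptyset}=0$, and
\begin{equation}\label{eq:sdp}
\langle y-d_{\emptyset A}-d_{AB},\,d_{A'C}\rangle=0
\qquad\text{for all } A,A',B,C\in\mathcal F \text{ with } C\subseteq B .
\end{equation}
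The DGP can then be chosen with $Y$ bounded.
\end{prop}

These conditions are linear in the Gram matrix of the vectors, which has order
$|\mathcal F|^2+1$. So, given the fits of some models and some of their encompassing
errors, the sharp bounds on any other entry are the values of two semidefinite
programs. Their size depends on the number of models compared and not on $k$.

\subsection{Regular DGPs}

Let $\K(\enc)$ be the set of tables of arbitrary DGPs such that $D(A,B)=0$ whenever
$A\enc B$. It is a convex cone by Proposition \ref{prop:sdp}. We write
$\ri\K(\enc)$ for its interior relative to its linear span, which is a dense subset
of $\K(\enc)$.

\begin{prop}\label{prop:reg}
If $\enc$ satisfies (E1)--(E4), every element of $\ri\K(\enc)$ is the table of a
regular DGP.
\end{prop}

Thus (E4) accounts for regularity in a quantitative sense too. A weak inequality
between continuous functions of the table that holds for all regular DGPs with
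tables in $\K(\enc)$ holds on the whole of $\K(\enc)$.

\section{Checking a List of Findings}
\label{sec:check}

A \emph{list of findings} asserts some statements $A\enc B$ and denies others. It
is \emph{consistent} with a class of DGPs if one member of the class satisfies it.
Asserted statements imply a further statement exactly when denying the latter makes
the list inconsistent.

\subsection{Nonparametric Regressions}

By a rule with $l$ premises we mean an implication from $l$ encompassing statements
to a statement or a disjunction of statements.

\begin{prop}\label{prop:check}
\begin{enumerate}[label=(\alph*)]
\item A list is consistent with the class of all DGPs if and only if no denied
statement can be derived from the asserted ones by (E1)--(E3). The same holds for
regular DGPs with (E1)--(E4). In both cases this can be decided in time polynomial
in $k$ and the length of the list.
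\item For $k\geq l\geq3$, there is a relation that is not the pattern of any DGP,
yet obeys every rule with fewer than $l$ premises that is valid for regular DGPs.
\end{enumerate}
\end{prop}

Loops of every length are therefore needed in (E3).

\subsection{Linear Regressions}

For linear models, $A$ encompasses $B$ when the error of the linear projection of
$Y$ on $(1,Z_A)$ is uncorrelated with $Z_B$. We write this $A\enc_L B$.
\citet[Proposition 3.10 and Section 5]{Bo21} considers lists that require some
partial covariances $\Cov(X_i,X_j|X_S)$ to vanish and others not to vanish. He
proves that deciding whether some positive definite covariance matrix satisfies
such a list is polynomial-time equivalent to the existential theory of the reals.
We show that statements about a single response already encode this problem.

\begin{prop}\label{prop:lin}
Deciding whether a list of findings for $\enc_L$ holds for some nonsingular
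covariance matrix of $(Y,Z)$ is at least as hard as the existential theory of the
reals. In particular, it is NP-hard.
\end{prop}

\begin{proof}
Take a list of constraints on the partial covariances of $X_1,\ldots,X_d$. Use the
regressors $X_i$ and $X_i'$, labeled $i$ and $i'$, and for every $i\leq d$ the
findings
\begin{equation}\label{eq:gadget}
\emptyset\enc_L\{1,\ldots,d\},\qquad \{i'\}\not\enc_L\{i\},\qquad
\{i,i'\}\enc_L\{1,\ldots,d\}.
\end{equation}
For each constraint on $\Cov(X_i,X_j|X_S)$, assert $S\cup\{i'\}\enc_L\{j\}$ if this
covariance must vanish, and deny it otherwise.

The first finding says that $Y$ is uncorrelated with $X$. For
$S\subseteq\{1,\ldots,d\}$, the covariance of $X_j$ with the error of model
$S\cup\{i'\}$ is then
\begin{equation}\label{eq:collider}
-\,\frac{\Cov(Y,X_i')}{\Var(X_i'|X_S)}\,\Cov(X_i',X_j|X_S),
\end{equation}
where the bars denote partial moments. Taking $S=\emptyset$, the second finding
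says that $X_i'$ is correlated with both $Y$ and $X_i$. Taking $S=\{i\}$, the third
then says that $X_i'-\gamma_iX_i$ is uncorrelated with $X$ for some
$\gamma_i\neq0$. So \eqref{eq:collider} is a nonzero multiple of
$\Cov(X_i,X_j|X_S)$, and the findings force $X$ to satisfy the constraints.
Conversely, if $X$ satisfies them, take $Y,\eta_1,\ldots,\eta_d$ independent
standard normal and independent of $X$, and $X_i'=Y+X_i+\eta_i$. The covariance
matrix is nonsingular, and \eqref{eq:collider} shows that all the findings hold.
\end{proof}

\section{Illustration: Chains of Models}
\label{sec:chain}

Suppose that each new model is required to encompass the previous one. After $l$
revisions we have $A_0\enc A_1\enc\cdots\enc A_l$, where $A_0$ is the newest model.
By Corollary \ref{cor:dag}, $A_0$ need not encompass $A_l$. The next result says
how large the failure can be. Let $\sigma_i^2=\E\varepsilon_{A_i}^2$.

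\begin{prop}\label{prop:chain}
If $A_0\enc\cdots\enc A_l$, $l\geq2$ and $\sigma_0>0$, then
\[
D(A_0,A_l)\leq\sigma_0^2\sin^2\omega,\qquad
\omega=\min\Big\{\frac\pi2,\ \sum_{i=0}^{l-2}\arccos\frac{\sigma_i}{\sigma_{i+1}}\Big\}.
\]
For pairwise nonnested models and given $0<\sigma_0<\cdots<\sigma_l$, the bound is
the supremum over all DGPs that satisfy the chain and have these error variances.
It is also approached by regular DGPs that satisfy the chain and whose error
variances tend to the given ones.
\end{prop}

Table \ref{tab:chain} evaluates the bound when each revision removes the same share
of the error variance. After six revisions that each remove 10\%, the regressors of
the oldest model may explain almost all of the error of the newest, although every
revision encompassed its predecessor exactly. The bound leaves $\Var Y$ free. When
$\Var Y$ is given too, Proposition \ref{prop:sdp} provides the sharp value.

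\begin{table}[ht]
\centering
\begin{tabular}{c|rrrrr}
Share removed per revision & $l=2$ & $l=3$ & $l=4$ & $l=5$ & $l=6$\\
\hline
1\%  & 1.0  & 4.0  & 8.8  & 15.2 & 23.1\\
10\% & 10.0 & 36.0 & 67.6 & 92.2 & 100\\
25\% & 25.0 & 75.0 & 100  & 100  & 100\\
\hline
\end{tabular}
\caption{Supremum of $D(A_0,A_l)/\sigma_0^2$, in percent.}
\label{tab:chain}
\end{table}

\section{Concluding Remarks}
\label{sec:concl}

The same rules characterize encompassing of conditional distributions, which
requires $A\enc B$ for every response $\mathbf 1(Y\leq c)$. Indeed, the rules are
preserved under intersection of relations. Conversely, each pattern is realized
with $m_N$ bounded, hence with a two-valued response, for which the two notions
coincide. All our results concern population quantities. The regular DGPs we build
may oscillate quickly, and we have not studied which tables remain possible under a
fixed bound on derivatives.

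\section{Proofs}
\label{sec:proofs}

We first prove the results on tables, and deduce Proposition \ref{prop:main} from
them. The lemmas of Section \ref{sec:lemmas} use none of the propositions except
Proposition \ref{prop:sound}. The circle $\T=\mathbb R/\mathbb Z$ and its powers
carry the uniform probability.

Let $\enc$ satisfy (E1)--(E3), and call $A$ and $B$ \emph{equivalent} if
$A\enc B\enc A$. By (E1) and (E3), this holds exactly when they belong to a common
loop, and equivalent models encompass the same models. Every loop lies in one
equivalence class. So the classes can be numbered $0,\ldots,r$ in such a way that
$A\enc B$ implies $[A]\geq[B]$, where $[A]$ is the number of the class of $A$. We
call such a numbering \emph{admissible}. Since $N\enc A\enc\emptyset$, we have
$[\emptyset]=0$ and $[N]=r$. If $r=0$, all statements hold and all fits vanish.
Propositions \ref{prop:main} and \ref{prop:reg} then hold with $Y=0$ and $Z$
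uniform, so we assume $r\geq1$.

Define the index sets
\begin{align*}
I&=\{1,\ldots,r\}\cup\{(j,C):\ 0\leq j\leq r,\ \emptyset\neq C\subseteq N\},\\
I_B&=\{[C]:\ C\subseteq B,\ [C]\neq0\}\cup\{(j,C)\in I:\ C\subseteq B\},
\end{align*}
and let $J_j$ be the union of the $I_B$ over the models $B$ that class $j$
encompasses. We call the indices $(j,C)$ auxiliary. By (E1) and (E2),
\begin{equation}\label{eq:tri}
I_A\subseteq J_{[A]},\qquad J_j\cap\{j+1,\ldots,r\}=\emptyset .
\end{equation}
A \emph{frame} is a family $x=(x_i)_{i\in I}$ in a Euclidean space such that, with
$x_0=0$,
\begin{equation}\label{eq:frame}
\langle x_r-x_j,\,x_i\rangle=0\qquad\text{for } 0\leq j\leq r,\ i\in J_j .
\end{equation}
Its table is $D_x(A,B)=\|\Pi_B(x_r-x_{[A]})\|^2$, where $\Pi_B$ is the orthogonal
projection on the span of $(x_i)_{i\in I_B}$.

\subsection{Proof of Proposition \ref{prop:sdp}}

For necessity, take $y=Y-\E Y$ and $d_{AB}=\E(\varepsilon_A|Z_B)$ in $L^2$. Then
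$y-d_{\emptyset A}-d_{AB}=\varepsilon_A-\E(\varepsilon_A|Z_B)$ is orthogonal to all
square integrable functions of $Z_B$.

For sufficiency, define for every $B\subseteq N$ the space
$H_B=\operatorname{span}\{d_{AC}:A,C\in\mathcal F,\ C\subseteq B\}$, with
projection $\Pi_B$. These spaces increase with $B$ and $H_\emptyset=\{0\}$. For
$A,B\in\mathcal F$, \eqref{eq:sdp} gives $d_{AB}=\Pi_B(y-d_{\emptyset A})$. Taking
$A=\emptyset$ gives $d_{\emptyset B}=\Pi_By$. Hence $d_{AB}=\Pi_B(y-\Pi_Ay)$, and
Lemma \ref{lem:sub} applies. \qed

\subsection{Proof of Proposition \ref{prop:reg}}
\label{sec:proofreg}

Write $\K=\K(\enc)$. By Lemma \ref{lem:frame}(iii), the tables of linearly
independent frames are dense in $\K$. Fix such a frame $x$. In Steps 1--3 we
approximate $D_x$ by the table of a DGP whose regressors take values in tori. In
Step 4 we make the regressors scalar and remove the approximation error.

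\emph{Step 1: a density on a torus.} Let $G$ be a spherical vector in the span of
$x$, as in Lemma \ref{lem:sub}. By linear independence,
$(\langle x_i,G\rangle)_{i\in I}$ has a continuous density $g$ with compact
support. Choose $c_i$, $i\in I$, such that this support lies in
$\prod_i(-c_i,c_i)$ and $c_1<\cdots<c_r$. For $\theta\in\T^I$ put
\[
\xi_i=c_i\cos2\pi\theta_i,\qquad \xi_0=0,\qquad
q_0(\theta)=g\big((\xi_i)_{i\in I}\big)\prod_{i\in I}\pi c_i|\sin2\pi\theta_i| .
\]
Then $q_0$ is a continuous density. Under $q_0$, $(\xi_i)_{i\in I}$ has density $g$
and is independent of the signs of the sines. So for a function of $\xi$ and
$S\subseteq I$, conditioning on $\theta_S$ is the same as conditioning on $\xi_S$.

For a continuous function $q$ on $\T^I$ and $0\leq j<r$, define the function of
$\theta_{J_j}$
\begin{equation}\label{eq:R}
R_jq=\int(\xi_r-\xi_j)\,q\;d\theta_{I\setminus J_j}.
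\end{equation}
Call $q$ a \emph{solution} if $R_jq=0$ for all $j$. Solutions form a linear space.
When $q$ is a density, put
\[
D_q(A,B)=\E_q\big[\{\E_q(\xi_r-\xi_{[A]}|\theta_{I_B})\}^2\big]
=\sup_h\int\big\{2(\xi_r-\xi_{[A]})h-h^2\big\}\,q\,d\theta ,
\]
where $h$ ranges over functions of $\theta_{I_B}$ bounded by $2c_r$. The last
expression shows that $D_q$ is Lipschitz in $q$ for the $L^1$ norm. By
\eqref{eq:frame} and by \eqref{eq:sph} below, $q_0$ is a solution and
$D_{q_0}=D_x$.

\emph{Step 2: a positive polynomial solution.} For $0<\rho<1$, the Poisson kernel
$p_\rho(u)=(1-\rho^2)/(1-2\rho\cos2\pi u+\rho^2)$ is an even positive density on
$\T$ with $\int\cos(2\pi u)p_\rho(u)\,du=\rho$. Let
\[
q_1(\theta)=\prod_{j=1}^{r-1}p_{c_j/c_{j+1}}(\theta_{j+1}-\theta_j).
\]
Under $q_1$ and for $0\leq j<r$, the conditional mean of $\xi_{j+1}$ given
$\theta_1,\ldots,\theta_j$ and all auxiliary coordinates is $\xi_j$. By
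\eqref{eq:tri} and iterated expectations, $q_1$ is a solution. For $0<\lambda<1$,
\[
q_\lambda=(1-\lambda)q_0+\lambda q_1
\]
is therefore a continuous, strictly positive density and a solution. By Lemma
\ref{lem:poly}, it is a uniform limit of solutions that are trigonometric
polynomials. These are eventually strictly positive and can be normalized to
integrate to one. Taking $\lambda$ small, we obtain a strictly positive
trigonometric polynomial density $q$ that is a solution, with $D_q$ as close to
$D_x$ as we wish.

\emph{Step 3: assigning the coordinates to regressors.} This is where (E4) is used.
It implies that each class is closed under intersection. So class $j$ has a
smallest member $o(j)$, which is nonempty for $j\geq1$. For an auxiliary index put
$o(j,C)=C$. Then
\[
I_B=\{i\in I:\ o(i)\subseteq B\}.
\]
Draw $\theta$ from $q$, set $Y=\xi_r$, and apply Lemma \ref{lem:share} to
$U_C=(\theta_i)_{o(i)=C}$. We obtain regressors $V_1,\ldots,V_k$ with values in
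tori, whose joint density is a strictly positive trigonometric polynomial. Each
$\xi_j$ is a trigonometric polynomial in $V$. For functions of $\theta$,
conditioning on $V_B$ is the same as conditioning on $\theta_{I_B}$.

Since $q$ is a solution, $\E(\xi_r-\xi_{[A]}|V_B)=0$ whenever $A\enc B$. Take $B=A$
and note that $\xi_{[A]}$ is a function of $\theta_{I_A}$. This gives
$m_A=\xi_{[A]}$. The table of this DGP is thus $D_q$, and it belongs to $\K$. We
call the DGPs so obtained \emph{toric}. Their tables are dense in $\K$.

\emph{Step 4: scalar regressors and an exact table.} Let $D\in\ri\K$ and let $u$ be
the dimension of $\K$. Take a small $u$-dimensional simplex in $\K$ with $D$ in its
relative interior, and perturb its vertices. This gives toric tables
$D_0,\ldots,D_u$ that span a $u$-dimensional simplex $\Delta$ with $D$ in its
relative interior. Take the corresponding DGPs $(Y^s,V^s)$ independent, and stack
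their regressors as $V_a=(V_a^0,\ldots,V_a^u)$. Their joint density $F$ is a
strictly positive trigonometric polynomial. For $P=\sum_st_sD_s\in\Delta$, with
barycentric coordinates $t_s$, put $Y_P=\sum_s\sqrt{t_s}\,Y^s$.

Let $g^s_{AB}$ be the continuous version of $\E(Y^s-m^s_A|V^s_B)$. It has mean
zero, and it vanishes identically if $A\enc B$. By independence, the regression of
$Y_P$ on $V_A$ is $\sum_s\sqrt{t_s}\,m_A^s$. Its error has conditional mean
$\sum_s\sqrt{t_s}\,g^s_{AB}$ given $V_B$, so the table of $(Y_P,V)$ is $P$.

Apply Lemma \ref{lem:kron} to $F$ and to the finitely many trigonometric
polynomials $Y^s$ and $m^s_A$. For large $M$, the density $F\circ\psi$ and the
response $Y_P\circ\psi$ define a regular DGP. Its regressions are
$\sum_s\sqrt{t_s}\,m^s_A\circ\psi$, and its table is
\[
\Phi_M(P)(A,B)=\sum_{s,s'}\sqrt{t_st_{s'}}
\int_{[0,1]^k}\big(g^s_{AB}\,g^{s'}_{AB}\,F\big)\circ\psi\;dz .
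\]
So $\Phi_M$ is a continuous map from $\Delta$ to $\K$, and $\Phi_M(P)\to P$
uniformly on $\Delta$ as $M\to\infty$. The map $P\mapsto D+P-\Phi_M(P)$ takes its
values in the span of $\K$. For large $M$ they are close to $D$, hence in $\Delta$.
By Brouwer's theorem the map has a fixed point $P$, and $\Phi_M(P)=D$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

(a), (b) Necessity is Proposition \ref{prop:sound}. For sufficiency, note that a
compatible function is constant on classes and zero on class $0$. By
\eqref{eq:pyth}, so is the function $D(\emptyset,\cdot)$ for any
$D\in\K=\K(\enc)$. We view both as vectors of $\mathbb R^r$. The compatible vectors
form an open convex set $\mathcal V$, being defined by finitely many strict linear
inequalities. The map $\Lambda:D\mapsto D(\emptyset,\cdot)$ is linear.

If an element of $\mathcal V$ has distinct entries, sorting them gives an
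admissible numbering. It then belongs to $\Lambda\K$ by Lemma
\ref{lem:frame}(i)--(ii). So the convex set $\Lambda\K$ contains a dense subset of
$\mathcal V$, and therefore its interior contains $\mathcal V$. For a convex set
and a linear map, $\ri(\Lambda\K)=\Lambda(\ri\K)$
\citep[Theorem 6.6]{Ro70}. Hence some $D\in\ri\K$ has fits $v$.

If $A\not\enc B$, the entry $(A,B)$ is a nonnegative linear function on $\K$, which
is not identically zero by Lemma \ref{lem:frame}(ii). It is thus positive on
$\ri\K$. So any DGP with table $D$ has pattern exactly $\enc$, which proves (a).
Under (E4), Proposition \ref{prop:reg} provides a regular one, which proves (b).

(c) Run the construction of Section \ref{sec:proofreg} from a frame given by Lemma
\ref{lem:frame}(ii). Choose the ratios $c_j/c_{j+1}$ so small that
$\sup|q_1-1|<\delta$. If $A\not\enc B$, the function
$\int(\xi_r-\xi_{[A]})q_\lambda\,d\theta_{I\setminus I_B}$ is affine in $\lambda$
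and is not the zero function at $\lambda=0$. So $D_{q_\lambda}(A,B)=0$ for at most
one $\lambda$. We can thus take $\lambda$ close to one with
$\sup|q_\lambda-1|<\delta$ and $D_{q_\lambda}(A,B)>0$ for all $A\not\enc B$. A
close enough polynomial solution $q$ keeps both properties. Now apply Step 3, and
then Lemma \ref{lem:kron} with $M$ large. The zero entries of the table stay zero
and the others stay positive. Both operations compose the density with a map, so
$\sup|f-1|<\delta$. \qed

\subsection{Proof of Proposition \ref{prop:check}}

(a) Let $\Sigma$ be the set of asserted statements. By Proposition
\ref{prop:sound}, its closure under the rules holds in every DGP of the class that
satisfies $\Sigma$. The closure admits the compatible function $v(A)=[A]$, so by
Proposition \ref{prop:main} it is the pattern of a DGP of the class. This proves
the criterion. It remains to decide whether a statement $A\enc B$ is in the
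closure.

Consider (E1)--(E3). For subsets $P,Q$ of $N$, draw an arc $P\to Q$ if
$Q\subseteq P$, or if $\Sigma$ contains a statement $P\enc Q'$ with
$Q\subseteq Q'$. A component will mean a strongly connected component of this
graph. We claim that the closure is the relation
\begin{equation}\label{eq:closure}
P\enc Q\iff P'\to Q\ \text{ for some $P'$ in the component of $P$}.
\end{equation}
Arcs are derivable by (E1)--(E2), so all these statements are derivable by (E3).
Conversely, \eqref{eq:closure} contains $\Sigma$ and satisfies (E1)--(E2). Each of
its statements gives a path from $P$ to $Q$. So each of its loops lies in one
component, and (E3) holds.

Call \emph{heads} the left-hand sides of the statements of $\Sigma$. Arcs leaving
other vertices are inclusions, and $P\to Q\supseteq Q'$ implies $P\to Q'$. Hence an
intermediate vertex that is not a head can be deleted from any path. To evaluate
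\eqref{eq:closure} at $(A,B)$, it is thus enough to find the component of $A$ in
the graph induced on $A$ and the heads, and to look for an arc from it to $B$. This
takes polynomial time.

For (E1)--(E4), we first rewrite $\Sigma$ without changing its closure. Add
$P\enc P$ for each head $P$, so that every head $P$ has a statement $P\enc Q$ with
$Q\supseteq P$. Then, in each statement, replace the head $P$ by the intersection
$P^\circ$ of all heads in its component. By (E4), $P$ and $P^\circ$ are equivalent
in the old closure. They are equivalent in the new one as well, because
$P^\circ\enc Q\supseteq P\supseteq P^\circ$. By (E3) the two closures agree, and
every new head again has a statement whose right-hand side contains it. Repeat the
replacement until nothing changes. The number of statements is fixed, and the total
size of their left-hand sides decreases at each round, so this takes polynomial
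time.

At the end, each component contains at most one head. A component without a head
is a single vertex, since its arcs are inclusions. In a component with head $P$,
every member reaches $P$ through inclusions, so it contains $P$. If $Q$ and $Q'$
are members, then $Q\to Q\cap Q'\to P$, so $Q\cap Q'$ is a member. Hence
\eqref{eq:closure} already satisfies (E4), and the previous procedure applies.

(b) The argument follows the scheme of \citet{St92}. Let $\enc^*$ consist of the
statements $A\enc^*B$ for $B\subseteq A$ and of the loop
$\{1\}\enc^*\{2\}\enc^*\cdots\enc^*\{l\}\enc^*\{1\}$. It violates (E3), since
$\{2\}\not\enc^*\{1\}$. Take a valid rule with fewer than $l$ premises, all in
$\enc^*$. They omit some statement of the loop. Deleting that statement from
$\enc^*$ leaves a relation of the form \eqref{eq:dag}, which is the pattern of a
regular DGP. The conclusion of the rule holds for that relation, hence for
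$\enc^*$. \qed

\subsection{Proof of Proposition \ref{prop:chain}}

Write $\varepsilon_i=\varepsilon_{A_i}$. Since $\varepsilon_i$ is orthogonal to
$m_{A_i}-m_{A_{i+1}}$, we have $\E\varepsilon_i\varepsilon_{i+1}=\sigma_i^2$. The
angle in $L^2$ between $\varepsilon_i$ and $\varepsilon_{i+1}$ is thus
$\phi_i=\arccos(\sigma_i/\sigma_{i+1})<\pi/2$. The angle $\phi$ between
$\varepsilon_0$ and $\varepsilon_{l-1}$ is at most $\sum_{i\leq l-2}\phi_i$. As
$\E(\varepsilon_{l-1}|Z_{A_l})=0$,
\[
D(A_0,A_l)\leq\min_t\E(\varepsilon_0-t\varepsilon_{l-1})^2
=\sigma_0^2\sin^2\phi\leq\sigma_0^2\sin^2\omega .
\]

For sharpness, take unit vectors $u_0,\ldots,u_{l-1}$ of $\mathbb R^3$ with
consecutive angles $\phi_i$ and with angle $\omega$ between $u_0$ and $u_{l-1}$. To
find them, start at a pole and follow a meridian. If a step would cross the
equator, turn so as to land on it, and follow the equator afterwards. Mix the Gram
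matrix of the $\sigma_iu_i$, with a small weight, with the positive definite matrix
$(\sigma^2_{\min(i,j)})$. This gives linearly independent $e_0,\ldots,e_{l-1}$ with
$\|e_i\|^2=\sigma_i^2$ and $\langle e_i,e_{i+1}\rangle=\sigma_i^2$, and with an
angle $\phi$ between $e_0$ and $e_{l-1}$ arbitrarily close to $\omega$. Put
$e_l=e_{l-1}+w$, where $w$ is orthogonal to all of them and
$\|w\|^2=\sigma_l^2-\sigma_{l-1}^2$.

In the span of $e_0,\ldots,e_l$, choose $y$ with $\langle y,e_i\rangle=\sigma_i^2$
for all $i$. Let $H_{A_i}=\{e_{i-1},e_i\}^\perp$, with $e_{-1}=0$. For any $B$ let
$H_B$ be the sum of the $H_{A_i}$ with $A_i\subseteq B$. This is consistent because
the models are nonnested. We have $y-e_i\in H_{A_i}$ and $e_i\perp H_{A_i}$, so
$y-\Pi_{A_i}y=e_i$. Moreover $\Pi_{A_{i+1}}e_i=0$ and
$\|\Pi_{A_l}e_0\|^2=\sigma_0^2\sin^2\phi$. Lemma \ref{lem:sub} gives a DGP that
satisfies the chain, has the given error variances, and has
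$D(A_0,A_l)=\sigma_0^2\sin^2\phi$.

Its table belongs to $\K(\enc)$ for the relation \eqref{eq:dag} associated with the
chain. By Proposition \ref{prop:reg}, it is a limit of tables in $\K(\enc)$ of
regular DGPs. In these, take as response $m_N$ plus an independent centered noise
with variance $\|y-\Pi_Ny\|^2$. The error variances
$v(N)-v(A_i)+\E\varepsilon_N^2$ then converge to $\sigma_i^2$. \qed

\subsection{Auxiliary Lemmas}
\label{sec:lemmas}

The first lemma is additive secret sharing, as in \citet{ISN}, on a torus.

\begin{lem}\label{lem:share}
Let $Y$ be a random variable, and for each nonempty $C\subseteq N$ let $U_C$ be a
random element of a torus. On an extension of the probability space there are
torus-valued $V_1,\ldots,V_k$ such that, for every $B\subseteq N$ and every
integrable function $X$ of $(Y,U)$,
\[
\E(X|V_B)=\E(X|U_C,\ C\subseteq B).
\]
Moreover $U=\pi(V)$, where each coordinate of $\pi(V)$ is a sum of coordinates of
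$V$. If $U$ has density $q$, then $V$ has density $q\circ\pi$.
\end{lem}

\begin{proof}
For each $C$, draw $U_{C,a}$, $a\in C\setminus\{\max C\}$, uniformly on the torus
of $U_C$, independently of each other and of everything else. Define
$U_{C,\max C}$ by $\sum_{a\in C}U_{C,a}=U_C$, and put $V_a=(U_{C,a})_{C\ni a}$.
Given $(Y,U)$, the blocks $(U_{C,a})_{a\in C}$ are independent, and any proper
subfamily of a block is uniform. So the conditional law of $V_B$ given $(Y,U)$
depends only on $(U_C)_{C\subseteq B}$, which is a function of $V_B$. This proves
the first claim. The map from $V$ to $U$ and the uniform draws is an automorphism
of a torus. It preserves the uniform law, which gives the density.
\end{proof}

Call a random vector $G$ in a Euclidean space \emph{spherical} if it has identity
covariance and a continuous, compactly supported density that depends only on the
norm. For an orthogonal projection $\Pi$, the reflection $2\Pi-\mathrm{Id}$
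preserves the law of $G$, fixes $\Pi G$, and changes the sign of $G-\Pi G$. Hence
\begin{equation}\label{eq:sph}
\E\big(\langle x,G\rangle\,|\,\Pi G\big)=\langle\Pi x,G\rangle .
\end{equation}

\begin{lem}\label{lem:sub}
Let $y$ be a vector and $(H_B)_{B\subseteq N}$ subspaces of a Euclidean space, with
projections $\Pi_B$. Assume $H_\emptyset=\{0\}$ and $H_C\subseteq H_B$ for
$C\subseteq B$. There is a DGP with $Y$ bounded such that, for all $A$ and $B$,
\[
\E\varepsilon_A^2=\|y-\Pi_Ay\|^2,\qquad D(A,B)=\|\Pi_B(y-\Pi_Ay)\|^2 .
\]
\end{lem}

\begin{proof}
Let $G$ be spherical and $Y=\langle y,G\rangle$. Let $U_C$ be the image of $\Pi_CG$
under an injective Borel map into $\T$, and take the regressors of Lemma
\ref{lem:share}. By monotonicity, $(U_C)_{C\subseteq B}$ and $\Pi_BG$ generate the
same $\sigma$-field. By \eqref{eq:sph},
$\varepsilon_A=\langle y-\Pi_Ay,G\rangle$ and
$\E(\varepsilon_A|V_B)=\langle\Pi_B(y-\Pi_Ay),G\rangle$.
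\end{proof}

\begin{lem}\label{lem:frame}
Let $\enc$ satisfy (E1)--(E3) and fix an admissible numbering.
\begin{enumerate}[label=(\roman*)]
\item For any frame $x$, $D_x\in\K(\enc)$ and $D_x(\emptyset,A)=\|x_{[A]}\|^2$.
\item For any $0<v_1<\cdots<v_r$, there is a linearly independent frame with
$\|x_j\|^2=v_j$ for $1\leq j\leq r$, and $D_x(A,B)>0$ whenever $A\not\enc B$.
\item The tables of linearly independent frames are dense in $\K(\enc)$.
\end{enumerate}
\end{lem}

\begin{proof}
$(i)$ The vector $x_{[A]}$ lies in the span of $(x_i)_{i\in I_A}$. By
\eqref{eq:tri} and \eqref{eq:frame}, $x_r-x_{[A]}$ is orthogonal to this span. So
$\Pi_Ax_r=x_{[A]}$, and Lemma \ref{lem:sub} with $y=x_r$ shows that $D_x$ is a
table. It vanishes when $A\enc B$, because then $I_B\subseteq J_{[A]}$.

$(ii)$ Let $\chi_j(C)=1$ if class $j$ encompasses $C$, and $\chi_j(C)=0$ otherwise.
Note that $\chi_r\equiv1$. We prescribe the Gram matrix. The auxiliary vectors are
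orthonormal, and for $1\leq i,j\leq r$ and any auxiliary index $(l,C)$,
\[
\langle x_i,x_j\rangle=v_{\min(i,j)},\qquad
\langle x_j,x_{(l,C)}\rangle=\tau\{\chi_j(C)-\chi_0(C)\}.
\]
This matrix is positive definite for $\tau=0$, hence for small $\tau>0$. For
$0\leq j\leq r$, we get $\langle x_r-x_j,x_i\rangle=0$ if $1\leq i\leq j$, and
\[
\langle x_r-x_j,\,x_{(l,C)}\rangle=\tau\{1-\chi_j(C)\}.
\]
If $(l,C)\in J_j$, then $\chi_j(C)=1$ by (E2). With \eqref{eq:tri}, this proves
\eqref{eq:frame}. If $A\not\enc B$, then $B\neq\emptyset$ and $x_r-x_{[A]}$ is not
orthogonal to $x_{(0,B)}$, so $D_x(A,B)>0$.

$(iii)$ Take a DGP with table $D\in\K(\enc)$. By \eqref{eq:pyth}, equivalent models
have the same regression. So we may define $x_{[A]}=m_A-\E Y$ and
$x_{([A],C)}=\E(\varepsilon_A|Z_C)$ in $L^2$. For $B\neq\emptyset$, the $x_i$ with
$i\in I_B$ are functions of $Z_B$, and one of them is
$\E(x_r-x_{[A]}|Z_B)=\E(\varepsilon_A|Z_B)$. Hence $x$ is a frame and $D_x=D$.

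Let $x'$ be a frame from $(ii)$, and put $x^\lambda_i=(x_i,\sqrt\lambda\,x_i')$ in
the orthogonal sum of the two spaces. For $\lambda>0$, this is a linearly
independent frame. With $e=x_r-x_{[A]}$ and $e'=x'_r-x'_{[A]}$,
\[
D_{x^\lambda}(A,B)=\|e\|^2+\lambda\|e'\|^2-\min_b\Big\{
\Big\|e-\sum_{i\in I_B}b_ix_i\Big\|^2
+\lambda\Big\|e'-\sum_{i\in I_B}b_ix'_i\Big\|^2\Big\}.
\]
The minimum is at least its value at $\lambda=0$. Inserting a minimizer for
$\lambda=0$ shows that it exceeds this value by $O(\lambda)$. So
$D_{x^\lambda}\to D$ as $\lambda\to0$.
\end{proof}

Polynomial approximation does not by itself preserve the restrictions $R_jq=0$. The
next lemma repairs them one at a time.

\begin{lem}\label{lem:poly}
With $R_j$ as in \eqref{eq:R}, every solution is a uniform limit of solutions that
are trigonometric polynomials.
\end{lem}

\begin{proof}
For $1\leq i\leq r$, let $\zeta_i=2\cos(2\pi\theta_i)/c_i$. Then
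$\int\zeta_i\,d\theta_i=\int\xi_i\,d\theta_i=0$ and
$\int\xi_i\zeta_i\,d\theta_i=1$. For $1\leq i<r$ it follows that
\begin{equation}\label{eq:kernel}
\int(1+\xi_i\zeta_{i+1})\,d\theta_{i+1}=1,\qquad
\int\xi_{i+1}(1+\xi_i\zeta_{i+1})\,d\theta_{i+1}=\xi_i .
\end{equation}
For $0\leq j<r$, put $L_j=\zeta_{j+1}\prod_{i=j+1}^{r-1}(1+\xi_i\zeta_{i+1})$. We
claim that for any continuous function $h$ of $\theta_{J_j}$,
\begin{equation}\label{eq:inverse}
R_j(hL_j)=h,\qquad R_l(hL_j)=0\quad\text{for } j<l<r .
\end{equation}
By \eqref{eq:tri}, $h$ does not depend on $\theta_{j+1},\ldots,\theta_r$, and $R_l$
integrates out $\theta_{l+1},\ldots,\theta_r$. For $l>j$, integrate over
$\theta_r,\ldots,\theta_{l+1}$ in this order. By \eqref{eq:kernel}, the factor
$\xi_r-\xi_l$ becomes $\xi_l-\xi_l=0$. For $l=j$, integrating over
$\theta_r,\ldots,\theta_{j+2}$ leaves $h\,(\xi_{j+1}-\xi_j)\zeta_{j+1}$, whose
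integral over $\theta_{j+1}$ is $h$. The remaining integrations leave $h$
unchanged. This proves \eqref{eq:inverse}.

Put $\Gamma_jq=q-(R_jq)L_j$. By \eqref{eq:inverse}, $R_j\Gamma_j=0$ and
$R_l\Gamma_j=R_l$ for $l>j$. So $\Gamma=\Gamma_0\Gamma_1\cdots\Gamma_{r-1}$ maps
every continuous function to a solution. This linear operator is bounded for the
supremum norm, fixes solutions, and preserves trigonometric polynomials. If $q$ is
a solution and trigonometric polynomials $p_n$ converge uniformly to $q$, then
$\Gamma p_n\to\Gamma q=q$.
\end{proof}

The last lemma is the classical Kronecker substitution.

\begin{lem}\label{lem:kron}
Let $V$ have a strictly positive trigonometric polynomial density $F$ on
$\prod_{a\in N}\T^{n_a}$, and let $e$ be a trigonometric polynomial. Let $g_B$ be
the continuous version of $\E(e(V)|V_B)$. For an integer $M$, define $\psi$ on
$[0,1]^k$ by $\psi(z)_a=(Mz_a,M^2z_a,\ldots,M^{n_a}z_a)$ modulo one.
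\begin{enumerate}[label=(\roman*)]
\item For all large $M$, $F\circ\psi$ is a density, and if $Z$ has this density,
then $\E(e\circ\psi(Z)|Z_B)=g_B\circ\psi(Z)$ for every $B$.
\item For every continuous $h$, $\int h\circ\psi\,dz\to\int h\,dv$ as $M\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
If integers $\nu_t$ with $|\nu_t|<M$ satisfy $\sum_t\nu_tM^t=0$, they all vanish,
since otherwise $M$ would divide the first nonzero one. So for a trigonometric
polynomial $p$ of degree less than $M$ in each variable,
\[
\int_0^1p\circ\psi\;dz_a=\Big(\int p\;dv_a\Big)\circ\psi .
\]
Integration does not raise degrees, so this identity can be iterated. Apply it to
$F$ and $eF$ for all $a\notin B$ and take the ratio. This gives $(i)$, where
$B=\emptyset$ shows that $F\circ\psi$ integrates to one. It also gives $(ii)$ for
trigonometric polynomials, and uniform approximation gives the general case.
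\end{proof}

\end{document}
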